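# A Short Proof of the Optimality of Iterative Refinement Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterative refinement methods, with exact solvers for the subproblems, for piecewise linear finite element approximations of Poisson's equation on composite meshes in two or more dimensions. The elements are assumed to be shape regular, and the layer between two consecutive polyhedral subregions must not be thin relative to the diameter of the larger one. In this setting, Widlund showed that a multiplicative and an additive method converge at rates independent of the mesh sizes and of the number of levels. We give a short, self-contained proof of his three theorems. It also yields the optimality of the AFAC method, which his paper left open and which was established later. One elementary extension lemma is proved, and each bound then follows from a telescoping sum. No strengthened Cauchy inequality, elliptic regularity, or condition on the ratios of the mesh sizes is used.

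**1. Introduction.** A composite mesh is obtained by refining a triangulation in a subregion, refining again in a part of that subregion, and so on. Iterative refinement methods solve the resulting finite element problem by means of one standard problem per level. These are treated in sequence in the multiplicative (FAC) method and simultaneously in the additive methods, among them AFAC. A method is called optimal if its rate of convergence can be bounded independently of the mesh sizes and the number of levels.

The FAC method is due to McCormick [8], and the two-level case was analyzed by Bramble, Ewing, Pasciak and Schatz [1]. Mandel and McCormick [7] treated multilevel AFAC for a model problem. The general multilevel case is the subject of Widlund [11], which reports joint work with Dryja and contains three theorems: FAC is optimal, the AFAC operator is uniformly bounded from above, and a variant of AFAC with larger subspaces is optimal. The proofs use a preconditioner built from discrete harmonic functions, the finite element extension theorem of [10], a strengthened Cauchy inequality, and a stable partition of the composite space. The optimality of AFAC itself was taken up by Dryja and Widlund [5]. Their work was completed by Cheng [3], who proves a strengthened Cauchy inequality by interpolation in Hilbert scales and also treats inexact solvers. For an inexact form of AFAC, see Lee, McCormick, Philip and Quinlan [6].

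In this paper, we obtain the three theorems of [11], and the lower bound for AFAC, from a single lemma. Let $T_k$ be the error propagation operator of a fine-to-coarse FAC sweep, and let $P^{(2)}$ and $P^{(3)}$ be the operators of AFAC and of its variant. Under the assumptions of Section 2, which are shape regularity and a condition excluding thin layers, we show that

$$
M^{-1}I\;\le\; I-T_k^*T_k\;\le\;4P^{(2)}\;\le\;4P^{(3)}\;\le\;16M\,I, \tag{1}
$$

with $M$ independent of the mesh sizes and the number of levels. The only results from analysis that we take for granted are the Poincaré and trace inequalities.

Several of the ingredients are known. Our lemma is a variant of Lemma 3 of [11], and we prove it with a cut-off function and local averages of the kind used by Clément [4] and Scott and Zhang [9]. The summation by parts that gives the first inequality of (1) is in the spirit of Bramble, Pasciak, Wang and Xu [2], and it amounts to one half of the identity of Xu and Zikatanov [12]. The second inequality is a known comparison of the Gauss–Seidel and Jacobi methods, cf. Zikatanov [13], applied to the AFAC subspaces. The main simplification, which to our knowledge is new, concerns the last inequality. It follows from the same lemma as the first, so that no estimate of the angles between different levels is needed.

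In Section 2, we describe the meshes and the algorithms. In Section 3, we prove the lemma and treat the multiplicative algorithm. The additive algorithms are the subject of Section 4.

**2. Composite Meshes and the Iterative Methods.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded, connected, polyhedral Lipschitz region. Functions in $H_0^1(\Omega)$ are extended by zero. We write

$$
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad \|v\|^2=a(v,v),\qquad |v|_D^2=\int_D|\nabla v|^2\,dx .
$$

Orthogonality, adjoints, and inequalities between operators all refer to $a(\cdot,\cdot)$.

Let $\Omega=\Omega_1\supsetneq\Omega_2\supset\dots\supset\Omega_k$ be nonempty, open, polyhedral Lipschitz sets, and put $\Omega_j=\emptyset$ for $j>k$. Each $\overline\Omega_i$ carries a conforming triangulation $\mathcal T_i$ into closed simplices. The set $\overline\Omega_{i+1}$ is a union of elements of $\mathcal T_i$, and $\mathcal T_{i+1}$ is obtained by subdividing these elements. With $d_i=\operatorname{diam}\Omega_i$, we make two assumptions.

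**(A1)** The ratio of the diameter $h_K$ of an element $K$ to the radius of its inscribed ball is at most $\gamma$, on all levels.

**(A2)** There is a $\delta>0$ such that $\operatorname{dist}(\Omega_{i+1},\,\Omega\setminus\Omega_i)\ge\delta d_i$ for $2\le i\le k-1$.

Assumption (A2) is the precise form that we give to the standing requirement of [11], stated there in words, that the layers $\Omega_i\setminus\Omega_{i+1}$ not be thin relative to $d_i$. It allows the subregions to reach $\partial\Omega$, as they do when the mesh is refined towards a corner. Throughout, $C$, $C_0$, $m$ and $M$ denote constants that depend only on $\Omega$, $\gamma$ and $\delta$. In contrast to [11], we need neither uniform control of the shapes of the subregions nor a geometric decrease of the element sizes. The meshes need not be quasi-uniform.

Let $V^{h_i}$ be the space of continuous functions which are linear on each element of $\mathcal T_i$ and vanish outside $\Omega_i$. The composite space is

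$$
V^h=V^{h_1}+\dots+V^{h_k}.
$$

A function in $V^{h_j}$, $j\le i$, is linear on each element of $\mathcal T_i$. In particular, $V^{h_i}\cap H_0^1(\Omega_{i+1})\subset V^{h_{i+1}}$.

For $j\ge i$, let $P_j^i$ be the orthogonal projection of $V^h$ onto $V^{h_i}\cap H_0^1(\Omega_j)$. Thus $P_i^i$ projects onto $V^{h_i}$, and $P_j^i=0$ for $j>k$. Put

$$
T_k=(I-P_1^1)(I-P_2^2)\cdots(I-P_k^k).
$$

The basic multiplicative algorithm propagates the error by $T_k$ or $T_k^*$, depending on the direction of the sweep. The symmetrized algorithm is an iteration for the operator $I-T_k^*T_k$ or $I-T_kT_k^*$. The two additive algorithms are iterations for

$$
P^{(2)}=\sum_{i=1}^kP_i^{(2)},\quad P_i^{(2)}=P_i^i-P_{i+1}^i,\qquad\text{and}\qquad
P^{(3)}=\sum_{i=1}^kP_i^{(3)},\quad P_i^{(3)}=P_i^i-P_{i+2}^i .
$$

The operator $P_i^{(2)}$ is the orthogonal projection onto the functions in $V^{h_i}$ that are orthogonal to $V^{h_i}\cap H_0^1(\Omega_{i+1})$. The same description applies to $P_i^{(3)}$, with $\Omega_{i+2}$ in place of $\Omega_{i+1}$. Hence $P^{(2)}\le P^{(3)}$.

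**3. The Multiplicative Algorithm.** The result of this section is Theorem 1 of [11].

**Theorem 1.** *Assume (A1) and (A2). There is a constant $M=M(\Omega,\gamma,\delta)$ such that $\|T_k\|^2\le1-1/M$. Consequently, the symmetrized multiplicative algorithm has a condition number of at most $M$, and the spectral radius of the basic algorithm is at most $(1-1/M)^{1/2}$.*

All of the finite element analysis in this paper is contained in the following lemma. Part (b) will be needed only in Section 4.

**Lemma 1.** *Assume (A1) and (A2). There are an integer $m\ge3$ and a constant $C_0$ with the following property. For $1\le i\le k$ and $v\in V^h$, there is a continuous $w\in H_0^1(\Omega)$, linear on each element of $\mathcal T_i$, such that*

*(a) $w=v$ outside $\Omega_{i+1}$;*

*(b) $w=v$ outside $\Omega_{i+2}$, if $v$ is linear on each element of $\mathcal T_i$;*

*(c) $|w|_{\Omega_i}^2\le C_0\,|v|^2_{\Omega_i\setminus\Omega_{i+m}}$.*

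*Proof:* We replace $v$ by a function $g$ that is constant on $\Omega_{i+m}$, and then interpolate $g$ on $\mathcal T_i$.

*Step 1: The choice of $m$.* Since $\Omega$ is Lipschitz, each point of $\partial\Omega$ is the vertex of an exterior cone of fixed aperture and fixed height $R$. Let $\varepsilon=\min\{\delta/6,\,R/(4d_1)\}$, and fix an integer $m>1+(1+2/(\delta\varepsilon))^n$. We claim that

$$
d_{i+m}\le\varepsilon\, d_{i+2}\qquad\text{if } i+m\le k. \tag{2}
$$

Since $\Omega$ is connected, we can pick a point of $\Omega\cap\partial\Omega_j$ for each $j=i+2,\dots,i+m$. These $m-1$ points lie in $\overline\Omega_{i+2}$, and by (A2) they are at least $\delta d_{i+m}$ apart. If (2) failed, the balls of radius $\delta\varepsilon d_{i+2}/2$ around them would be disjoint and contained in a ball of radius $(1+\delta\varepsilon/2)d_{i+2}$. Comparing volumes contradicts the choice of $m$.

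*Step 2: The cut-off.* If $i+m>k$, we take $g=v$. Otherwise, let $r=d_{i+m}$, and let $B_\rho$ denote the open ball of radius $\rho$ around a point of $\Omega_{i+m}$, which we take as the origin. By (2) and (A2),

$$
\Omega_{i+m}\subset B_r,\qquad \Omega\cap B_{6r}\subset\Omega_{i+2},\qquad 4r\le R. \tag{3}
$$

Let $A=B_{6r}\setminus B_r$. If $B_{2r}\subset\Omega$, let $c$ be the mean value of $v$ over $A$. If not, let $c=0$. In the latter case, $B_{2r}$ contains a point of $\partial\Omega$. The part of its exterior cone at distances between $3r$ and $4r$ from the vertex lies in $A$, so $v$ vanishes on a fixed fraction of $A$. In both cases, Poincaré's inequality on the annulus gives $\|v-c\|_{L^2(A)}\le Cr|v|_A$. We set

$$
g=c+\eta\,(v-c),\qquad \eta(x)=\min\{1,\max\{0,|x|/r-1\}\}.
$$

Then $g$ vanishes outside $\Omega$, is constant on $B_r$, and equals $v$ outside $B_{2r}$. Since $|\nabla\eta|\le1/r$, and since $A\cap\Omega\subset\Omega_i\setminus\Omega_{i+m}$ by (3),

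$$
|g|_{\Omega_i}\le C\,|v|_{\Omega_i\setminus\Omega_{i+m}}. \tag{4}
$$

This bound is trivially true when $i+m>k$.

*Step 3: The definition of $w$.* Call an element $K\in\mathcal T_i$ *fixed* if $v$ is linear on $K$ and $K\not\subset\overline\Omega_{i+2}$. Every element that is not contained in $\overline\Omega_{i+1}$ is fixed. By (A2), each face in $\partial\Omega_i$ therefore either lies in $\partial\Omega$ or belongs to a fixed element.

For a node $z$ of $\mathcal T_i$, let $\omega_z$ be the union of the elements of $\mathcal T_i$ that contain $z$. Let $h_z$ be its diameter and $g_z$ the mean value of $g$ over it. We let $w$ be the piecewise linear function on $\mathcal T_i$ with the nodal values

$$
w(z)=\begin{cases}v(z)&\text{if } z\in\partial\Omega_i \text{ or $z$ is a vertex of a fixed element},\\ g_z&\text{otherwise.}\end{cases}
$$

Then $w=v$ on all fixed elements and on $\partial\Omega_i$. Setting $w=v$ outside $\Omega_i$, we obtain a continuous function which satisfies (a) and (b).

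*Step 4: The energy of $w$.* We show that, for every node $z$,

$$
\|g-w(z)\|_{L^2(\omega_z)}\le Ch_z|g|_{\omega_z}. \tag{5}
$$

If $w(z)=g_z$, this is Poincaré's inequality on $\omega_z$. If $z$ is a vertex of a face in $\partial\Omega$, then $w(z)=0$, $g$ vanishes on that face, and (5) is Friedrichs' inequality. The constants in these two standard inequalities depend only on $n$ and $\gamma$. Indeed, since $\Omega_i$ is Lipschitz, the elements of $\omega_z$ are connected through common faces, and by (A1) they are bounded in number and comparable in size. It then suffices to combine Poincaré's inequality on each element $K$ with the trace inequality, by which the means of $g$ over $K$ and over any of its faces differ by at most $Ch_K^{1-n/2}|g|_K$.

In the remaining case, $z$ is a vertex of a fixed element $K$ and $w(z)=v(z)$. Here $g=v$ on a subset $K'\subset K$ with $\operatorname{meas}K'\ge4^{-n}\operatorname{meas}K$. This is clear if $i+m>k$. Otherwise, a point $p$ of $K$ farthest from the origin satisfies $|p|\ge6r$, by (3). The simplex $K'=\{(3p+x)/4:\ x\in K\}$ then stays at a distance of at least $|p|/2\ge3r$ from the origin, so that $g=v$ on it. Since $v$ is linear on $K$, we have $|g-v(z)|\le h_z|\nabla g|$ in $K'$. Hence

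$$
(\operatorname{meas}K')^{1/2}\,|g_z-v(z)|\le\|g-g_z\|_{L^2(K')}+\|g-v(z)\|_{L^2(K')}\le Ch_z|g|_{\omega_z}.
$$

As $\operatorname{meas}\omega_z\le C\operatorname{meas}K'$, (5) follows from this and Poincaré's inequality on $\omega_z$.

If $z$ and $z'$ are vertices of any $K\in\mathcal T_i$, then (5) and the triangle inequality give

$$
(\operatorname{meas}K)^{1/2}\,|w(z)-w(z')|\le Ch_K\big(|g|_{\omega_z}+|g|_{\omega_{z'}}\big).
$$

By (A1), it follows that $|w|_K^2\le C\sum_{z\in K}|g|^2_{\omega_z}$. Summing over $K$ and using (4), we obtain (c). ∎

From now on, $M=mC_0$.

*Proof of Theorem 1:* Let $u\in V^h$. Starting from $e_{k+1}=u$, a sweep produces

$$
y_i=P_i^ie_{i+1},\qquad e_i=e_{i+1}-y_i,\qquad i=k,\dots,1. \tag{6}
$$

Then $e_i$ is orthogonal to $V^{h_i}$ and $e_1=T_ku$. By Pythagoras' theorem,

$$
\sigma:=\sum_{i=1}^k\|y_i\|^2=\|u\|^2-\|T_ku\|^2. \tag{7}
$$

Let $w_i$ be the function given by Lemma 1 on level $i$ for $v=u$, and let $w_0=0$. By (a), we have $w_k=u$, and $w_i-w_{i-1}$ vanishes outside $\Omega_i$. This difference therefore belongs to $V^{h_i}$ and is orthogonal to $e_i$, so that

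$$
a(e_{i+1},w_i)-a(e_i,w_{i-1})=a(y_i,w_i).
$$

We sum over $i$, recalling that $y_i$ vanishes outside $\Omega_i$. Since no point lies in more than $m$ of the sets $\Omega_i\setminus\Omega_{i+m}$, (c) gives

$$
\|u\|^2=\sum_{i=1}^ka(y_i,w_i)\le\sigma^{1/2}\Big(\sum_{i=1}^k|w_i|^2_{\Omega_i}\Big)^{1/2}\le(M\sigma)^{1/2}\|u\| .
$$

Thus

$$
\sigma\ge\|u\|^2/M, \tag{8}
$$

and by (7), $\|T_k^*\|^2=\|T_k\|^2\le1-1/M$. The spectra of $I-T_k^*T_k$ and $I-T_kT_k^*$ therefore lie in $[1/M,1]$. ∎

**4. The Additive Algorithms.** We begin with the upper bound. The following result contains Theorem 2 of [11].

**Theorem 2.** *Assume (A1) and (A2). Then $P^{(2)}\le P^{(3)}\le4M\,I$.*

*Proof:* The first inequality was noted in Section 2. Let $u\in V^h$, and let $J$ be the set of the indices in $\{1,\dots,k\}$ that belong to one residue class modulo $m$. For $i\in J$, put

$$
x_i=P_i^{(3)}u,\qquad s_i=\sum_{j\in J,\ j\le i}x_j,
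$$

and let

$$
s=\sum_{i\in J}x_i,\qquad \tau=\sum_{i\in J}\|x_i\|^2=a(s,u).
$$

The function $s_i$ is linear on each element of $\mathcal T_i$, and it equals $s$ outside $\Omega_{i+m}$. Let $w_i$ be the function given by Lemma 1 on level $i$ for $v=s_i$. By (b), $s_i-w_i$ belongs to $V^{h_i}\cap H_0^1(\Omega_{i+2})$ and is therefore orthogonal to $x_i$. Using (c), we find that

$$
\|s_i\|^2-\|s_i-x_i\|^2\le2a(x_i,s_i)=2a(x_i,w_i)\le2C_0^{1/2}\,\|x_i\|\;|s|_{\Omega_i\setminus\Omega_{i+m}} .
$$

When we sum over $i\in J$, the left side telescopes to $\|s\|^2$. The sets $\Omega_i\setminus\Omega_{i+m}$, $i\in J$, are disjoint, so the sum of the right sides is at most $2(C_0\tau)^{1/2}\|s\|$. Hence $\|s\|\le2(C_0\tau)^{1/2}$, and

$$
\tau=a(s,u)\le2(C_0\tau)^{1/2}\|u\|,\qquad\text{that is,}\qquad\tau\le4C_0\|u\|^2 .
$$

Adding over the $m$ residue classes gives $a(P^{(3)}u,u)\le4M\|u\|^2$. ∎

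The lower bound is inherited from the multiplicative algorithm. For $P^{(3)}$, the next result is Theorem 3 of [11]. For $P^{(2)}$, it is the optimality of AFAC; cf. [5], [3].

**Theorem 3.** *Assume (A1) and (A2). The eigenvalues of $P^{(2)}$ and of $P^{(3)}$ lie in $[1/(4M),\,4M]$. Both additive methods therefore have a condition number of at most $16M^2$, whatever the number of levels and the mesh sizes.*

*Proof:* By Theorem 2, it is enough to bound $P^{(2)}$ from below. Consider again the sweep (6). For $i<k$, the function $e_{i+1}$ is orthogonal to $V^{h_{i+1}}$, which contains the range of $P_{i+1}^i$. Hence $y_i=P_i^{(2)}e_{i+1}$, and this also holds for $i=k$. Each $y_i$ thus lies in the range of $P_i^{(2)}$. Since $u-T_ku=\sum_iy_i$, (7) gives

$$
\sigma=2a(u,u-T_ku)-\|u-T_ku\|^2\le2\sum_{i=1}^ka(P_i^{(2)}u,y_i)\le2\,a(P^{(2)}u,u)^{1/2}\,\sigma^{1/2}.
$$

Therefore $4a(P^{(2)}u,u)\ge\sigma\ge\|u\|^2/M$, by (8). This proves the theorem and completes the proof of (1). ∎

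We close with two remarks. First, (A1) and (A2) enter only through Lemma 1, and part (b) is needed only for the upper bound on $P^{(3)}$. Indeed, if $x_i=P_i^{(2)}u$ is used in the proof of Theorem 2, then (a) already provides the orthogonality. On any family of meshes for which (a) and (c) hold uniformly, FAC and AFAC are therefore both optimal.

Second, the proofs of the three theorems use only that $a(\cdot,\cdot)$ is an inner product given by an integral over $\Omega$. They remain valid for $a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v\,dx$, where the matrix $\mathcal A(x)$ is symmetric, bounded and uniformly positive definite. The constant $C_0$ in Lemma 1 is then multiplied by the ratio of the two ellipticity bounds.
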